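# Conditional Lower Bounds on Treewidth-Preserving Reductions to Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwisthout and Bodlaender reduced CONSTRAINT SATISFACTION to INFERENCE in probabilistic networks while raising the treewidth $k$ by only a constant. They wire a system of and-nodes along an optimal tree decomposition. We ask how well treewidth can be preserved in polynomial time when no decomposition is supplied. For $k\ge2$ a wiring of treewidth at most $k+2$ always exists. However, for some constant $\gamma>0$, no polynomial-time algorithm always finds one of treewidth at most $(1+\gamma)k$, unless P = NP.

We prove more for *local* reductions, which use one gadget per constraint and signal a solution by a positive probability. Suppose that such a reduction runs in polynomial time for arbitrary domain sizes and produces networks of bounded out-degree and treewidth at most $h(k)$. Then tree decompositions of width $O(h(2k))$ can be computed in polynomial time for all graphs. The same holds for algorithms that split vertices to obtain bounded degree, which answers a question of Markov and Shi. By a recent theorem of Bonnet, neither kind of algorithm can preserve treewidth within any constant factor, unless P = NP.

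## 1 Introduction

A probabilistic network describes a joint distribution by a directed acyclic graph and a table of conditional probabilities for each node. The standard algorithms for the INFERENCE problem take time exponential in the treewidth of the moralised graph. Kwisthout and Bodlaender [14] showed that, under the Exponential Time Hypothesis, this dependence is optimal up to a logarithmic factor in the exponent.

Their tool was the *polynomial-time treewidth-preserving reduction*, which may increase treewidth by at most a constant factor. They used it to transfer Marx's lower bound [17] for CONSTRAINT SATISFACTION. Each constraint becomes a node of the network, and these nodes are combined into one query by and-nodes. Arranging the and-nodes along an optimal tree decomposition adds at most three to the treewidth.

This construction takes polynomial time once the decomposition is known, but finding the decomposition is NP-hard. The lower bound of [14] is not affected, since it tolerates any computable preprocessing of the graph. The claim that the reduction takes polynomial time is affected. Can a good network be built without first finding a good decomposition?

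The question arises elsewhere too. The reductions of Iwata and Yoshida [11] and the decomposition-guided reductions described by Hecher [10] start from a tree decomposition. The closest earlier work is that of Markov and Shi [16]. Given a decomposition of width $k$, they split the vertices of a graph to obtain maximum degree three and treewidth at most $k+1$. They ask whether the decomposition can be avoided, and whether an algorithm that avoids it would help to construct one [16, Section 5].

The hardness of approximating treewidth [4, 5, 23] does not by itself settle these questions. A reduction need not output a decomposition, and it need not know the treewidth of its input or output. Indeed, the hard instances of [5] are cubic graphs, in which no vertex has to be split. We know of no earlier lower bound on the extra treewidth that is caused by the absence of a decomposition. Table 1 summarises the results.

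| Study | Task | Assumptions | Resulting treewidth |
|---|---|---|---|
| Kwisthout, Bodlaender [14] | wiring and-nodes | optimal decomposition given, $k\ge2$ | at most $k+3$ |
| Markov, Shi [16] | splitting vertices | optimal decomposition given | at most $k+1$ |
| Markov, Shi [16] | splitting vertices | time $2^{O(k)}n^{O(1)}$ | $O(k)$ |
| this paper | wiring and-nodes | optimal decomposition given, $k\ge2$ | at most $k+2$, tight |
| this paper | wiring and-nodes | polynomial time, P ≠ NP | $(1+\gamma)k$ impossible for some $\gamma>0$ |
| this paper, with [5] | splitting vertices; local reductions to bounded out-degree or planar moralised graphs | polynomial time, P ≠ NP, unbounded domains | $O(k)$ impossible |

Table 1: Bounds for inputs of treewidth $k$

Our main proofs show that an output of low treewidth reveals a linear order along which a hidden separation seldom changes sides. We then use this order to solve a hard problem. We do not decide whether some larger constant factor is attainable when the out-degree is unrestricted.

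Section 2 gives notation and the known results that we use. Section 3 states the main theorems, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

A *probabilistic network* is a directed acyclic graph whose nodes are finite-valued variables. Each node has a conditional probability table (CPT), written out in full. The probability of a joint value assignment is the product of the corresponding CPT entries. The *family* of a node consists of the node and its parents. The *moralised graph* joins two nodes if they lie in a common family. The treewidth of a network is that of its moralised graph.

INFERENCE
**Instance:** A probabilistic network, a variable $X$, a value $x$, and a rational threshold.
**Question:** Is $\Pr(X=x)$ at least the threshold?

CONSTRAINT SATISFACTION
**Instance:** A graph $G=(V,E)$, a domain $[d]=\{1,\dots,d\}$, and a relation $\mathbf R_e\subseteq[d]^2$ for each edge $e$, given as a table.
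**Question:** Is there an assignment $V\to[d]$ that satisfies every relation?

**Definition 2.1 (tree decomposition).** *A tree decomposition of $G$ is a tree with a bag $\mathbf X_t\subseteq V$ at each node $t$, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is $\max_t|\mathbf X_t|-1$. The treewidth $\mathrm{tw}(G)$ is the minimum width.*

A *separation* is a partition $(A,S,B)$ of the vertices with no edge between $A$ and $B$. We use the following standard facts.

- Every clique lies in a bag, and taking minors does not increase treewidth.
- If $t$ lies on the tree path between $t_1$ and $t_2$, then $\mathbf X_t$ meets every path from $\mathbf X_{t_1}$ to $\mathbf X_{t_2}$.
- Given a decomposition and nonnegative vertex weights, one can find in polynomial time a *balanced* separation $(A,S,B)$ in which $S$ is a bag. Balanced means that $A$ and $B$ each carry at most two thirds of the total weight.

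A *change* of a function along a linear order is a pair of consecutive elements with different values. A 3-CNF formula has at most three literals per clause, and clauses may be repeated. We need three further results.

**Theorem 2.2 (Feige, Hajiaghayi and Lee [7]).** *For an $n$-vertex graph $G$, a tree decomposition of width $O(\mathrm{tw}(G)\sqrt{\log n})$ can be computed in polynomial time.*

To *split off* two edges $us$ and $sv$ is to replace them by an edge $uv$.

**Theorem 2.3.** *(i) (Lovász [15].) In a multigraph whose degrees are all even, the edges at any vertex $s$ can be split off in pairs so that the edge-connectivity between any two other vertices is preserved.*

*(ii) (Nash-Williams, Tutte; see [21, Chapter 51].) A $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees.*

*Both constructions take polynomial time.*

**Theorem 2.4 (assignment testers; Dinur [6, Section 9], see also [3]).** *There are a constant $\eta>0$ and a polynomial-time algorithm that turns a Boolean circuit into a 3-CNF formula $\Psi$, on the inputs of the circuit and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment of $\Psi$. If the circuit is satisfiable and an assignment violates at most a fraction $\theta$ of the clauses, then its input part is within relative Hamming distance $\theta/\eta$ of an accepted input.*

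## 3 Approach

Bonnet recently proved the following theorem, building on a hardness result for sparsest cut [19]. Both works are preprints, and we use them only in Corollary 3.7.

**Theorem 3.1 (Treewidth Lower Bound [5]).** *For every constant $r>1$, it is NP-hard, given $G$ and $k$, to distinguish $\mathrm{tw}(G)\le k$ from $\mathrm{tw}(G)>rk$.*

We first consider the networks of [14], but allow the and-nodes to be arranged in any way.

**Definition 3.2 (wiring).** *A wiring of a graph $G=(V,E)$ is a directed acyclic graph with three kinds of nodes:*

- *the vertices in $V$, which have no parents;*
- *a relation node $R_e$ for each $e\in E$, whose parents are the ends of $e$;*
- *any number of and-nodes, whose parents are relation nodes or and-nodes.*

*One node, the output, must be reachable from every relation node.*

Give the vertices uniform distributions and let $R_e$ test $\mathbf R_e$. The output is then true with probability at least $d^{-|V|}$ if the instance has a solution, and with probability zero otherwise.

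The choice of wiring matters. For example, let $G$ be a path with $r^2$ edges, and write these edges row by row in a square array. Chaining the relation nodes in row order gives constant treewidth. Chaining them in column order creates an $r\times r$ grid minor.

**Theorem 3.3 (Wiring Lower Bound).** *There is a constant $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm finds for every graph $G$ a wiring of treewidth at most $(1+\gamma)\,\mathrm{tw}(G)$.*

Next we allow reductions that copy, merge or encode the variables in any way.

**Definition 3.4 (local reduction).** *A local reduction from CONSTRAINT SATISFACTION to INFERENCE computes the following from $G$ and $d$ alone: a directed acyclic graph, the value sets of its nodes, a query $X=x$, and a gadget $N_e$ for each edge $e$ of $G$. The gadgets are disjoint nonempty node sets, each connected in the moralised graph. The CPTs in $N_e$ depend only on $G$, $d$ and $\mathbf R_e$. All other CPTs depend only on $G$ and $d$. Finally, $\Pr(X=x)>0$ if and only if the instance has a solution.*

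The reduction of [14] is local, with $N_e=\{R_e\}$. The corresponding notion for graphs includes the vertex splittings of [16].

**Definition 3.5 (expansion).** *An expansion of $G$ is a graph $H$ together with disjoint nonempty connected node sets $U_v$, one for each vertex $v$ of $G$, such that an edge of $H$ joins $U_u$ to $U_v$ whenever $uv$ is an edge of $G$.*

An algorithm has *width bound* $h$, a function with positive integer values, if it maps inputs of treewidth at most $k$ to outputs of treewidth at most $h(k)$.

**Theorem 3.6 (Extraction).** *Suppose that a polynomial-time algorithm with width bound $h$ exists of one of the following kinds:*

*(a) a local reduction, for all domain sizes, whose networks have bounded out-degree;*

*(b) a local reduction, for all domain sizes, whose moralised graphs are planar;*

*(c) an algorithm that computes expansions of bounded degree.*

*Then a polynomial-time algorithm computes, for every graph of treewidth $k$, a tree decomposition of width $O(h(2k))$.*

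This theorem is unconditional. Taking $h(k)=Lk$ and applying Theorem 3.1 gives the following.

**Corollary 3.7 (Reduction Lower Bound).** *Unless P = NP, no polynomial-time algorithm of kind (a), (b) or (c) preserves treewidth within a constant factor.*

For (a) and (c) there is a converse. Decompositions of width $h(k)$ give algorithms with width bound $O(h(k))$, by Proposition 4.2 below and by [16]. Thus these two tasks are, up to constants, exactly as hard as approximating treewidth.

## 4 Complexity of Preserving Treewidth

### 4.1 What a decomposition makes possible

We first determine the best additive constant in the construction of [14].

**Proposition 4.1.** *Let $k\ge2$. Every graph of treewidth $k$ has a wiring of treewidth at most $k+2$, and some graph of treewidth $k$ has no better wiring.*

*Proof.* Take a rooted decomposition of width $k$ in which adjacent bags are distinct, so that they share at most $k$ vertices. Assign each edge to one bag containing it. We work upwards, leaving subtrees without assigned edges unchanged.

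The *inputs* of a node $t$ are the pairs $(e,R_e)$ for the edges assigned to $t$, and the pairs $(\mathbf X_t\cap\mathbf X_{t'},a)$ for the children $t'$ that have an output $a$. List them as $(C_1,a_1),\dots,(C_s,a_s)$, and note that $|C_i|\le k$. Put $b_0=b_1=a_1$. For $i\ge2$, let $b_i$ be an and-node with parents $b_{i-1}$ and $a_i$. The output of $t$ is $b_s$.

Replace $\mathbf X_t$ by the path of bags $\mathbf X_t\cup\{b_{i-1},b_i\}$, for $1\le i\le s$. Attach the bag $C_i\cup\{b_{i-1},b_i,a_i\}$ to the $i$th of these. If the $i$th input comes from a child, join this attached bag to the last bag of the child's path. The result is a decomposition of the moralised graph with bags of size at most $k+3$.

For the lower bound, take a $k$-clique and three further vertices $y_1,y_2,y_3$, each adjacent to exactly the clique. This graph has treewidth $k$. Choose an edge $e_i$ at each $y_i$. Any wiring contains a tree, directed towards the output, whose sources are $R_{e_1},R_{e_2},R_{e_3}$. Let $a$ be a first node at which two of the three paths merge.

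These two paths without $a$, and the rest of the tree, are three disjoint connected sets. They are pairwise adjacent in the moralised graph, since the family of $a$ is a clique. Add $y_i$ to the set containing $R_{e_i}$. With the $k$-clique this gives a complete minor on $k+3$ vertices. □

**Proposition 4.2.** *Given a decomposition of $G$ of width $w$ and an integer $p\ge1$, there is a local reduction to a network with in-degree and out-degree at most three and treewidth at most $2\lceil (w+1)/p\rceil+3$. It takes time polynomial in its input size and $d^p$.*

*Proof.* By duplicating bags, we may assume that the decomposition is rooted, that each node has at most two children, and that each edge is assigned its own bag containing it. Working downwards, colour the vertices with $w+1$ colours so that no bag repeats a colour. Divide the colours into $s=\lceil(w+1)/p\rceil$ groups of size at most $p$.

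For each node $t$ and group $j$, a variable $Y_{t,j}$ holds values for the vertices of $\mathbf X_t$ with a colour in group $j$. If $t$ has a parent $t'$, then $Y_{t,j}$ copies from $Y_{t',j}$ the values of the vertices they share. All other values are drawn uniformly. The relation node of an edge assigned to $t$ reads the one or two variables $Y_{t,j}$ that it needs. An and-node $A_t$ combines this relation node, if present, with the and-nodes of the children of $t$. The query is that the and-node at the root is true.

For each $t$, form a bag from all $Y_{t,j}$, all $Y_{t',j}$, and the family of $A_t$. These bags have size at most $2s+4$ and decompose the moralised graph. □

In particular, combine Theorem 2.2 with $p=\lceil\sqrt{\log_2 n}\rceil$. For instances with $n$ vertices and $d\le2^{\sqrt{\log_2n}}$, this gives a polynomial-time reduction with width bound $O(k)$. So the reduction claimed in [14] does exist for small domains, and cases (a) of Theorem 3.6 and Corollary 3.7 rely on large domains.

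### 4.2 Finding a good wiring

The first lemma shows that a good wiring approximately sorts the variables of a formula by truth value. It uses the textbook reduction to VERTEX COVER [9]. The idea of forcing a vertex cover into one bag by means of three cliques is due to Bonnet [4].

**Lemma 4.3.** *In polynomial time one can construct a graph $G_\Phi$ from a 3-CNF formula $\Phi$ with $m$ clauses, and a linear order of the variables of $\Phi$ from any wiring of $G_\Phi$, such that the following holds. If $\Phi$ is satisfiable and the wiring has treewidth at most $(1+\gamma)\,\mathrm{tw}(G_\Phi)$, then some assignment violates at most $a=72\gamma m$ clauses and has at most $8a$ changes along the order.*

*Proof.* Replace each clause $l_1\vee l_2\vee l_3$ whose literals have the same sign by $(l_1\vee l_2\vee l)\wedge(\neg l\vee l_3)$, where $l$ is a literal of the opposite sign on a new variable. This at most doubles the number of clauses. An assignment that violates an old clause violates one of its replacements, so it suffices to treat the new formula. Let it have $m'$ clauses and $\omega\le6m$ literal occurrences.

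*The graph.* We first build a graph $F$ with independent parts $V_1,V_2,V_3$. A variable with $j$ occurrences gets $j$ positive copies in $V_1$ and $j$ negative copies in $V_2$. Each of its positive copies is joined to each of its negative copies. A clause gets a clique with one vertex per literal, and each of these vertices is joined to a private copy of its literal.

One vertex of each clause goes to $V_3$. The others go to $V_2$ if their literal is positive and to $V_1$ if it is negative. Every clause of length three has both signs, so we can put the vertices of each clause in different parts.

Let $K=|V(F)|=3\omega$. Add three disjoint sets $D_{12},D_{13},D_{23}$ of $K$ new vertices each. Let $Q_i$ be the union of $V_i$ and the two new sets whose index contains $i$. Making each $Q_i$ a clique gives $G_\Phi$.

A satisfying assignment gives a vertex cover $C$ of $F$ of size $\tau=\omega+(\omega-m')$. It consists of all copies of true literals and, in each clause, all vertices except one whose literal is true. The central bag $C\cup D_{12}\cup D_{13}\cup D_{23}$ and the three leaf bags $C\cup Q_i$ decompose $G_\Phi$. The leaf bags have size at most $3K$, so
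$$\mathrm{tw}(G_\Phi)+1\le 3K+\tau\le72m .$$

*The order.* In the wiring, choose a tree directed towards the output that contains all relation nodes and no vertices of $G_\Phi$. Whenever a node $b$ has predecessors $b_1,\dots,b_j$ in this tree, replace their arcs by the path $b_1,\dots,b_j,b$. This gives a tree $T$ of maximum degree at most three in the moralised graph.

For each variable $x$, fix an edge $e_x$ between a positive and a negative copy of $x$. Order the variables by the first visit to $R_{e_x}$ in a depth-first walk around $T$.

*The assignment.* The moralised graph contains $G_\Phi$. In an optimal decomposition of the moralised graph, take three nodes whose bags contain $Q_1,Q_2,Q_3$. Let $S$ be the bag at the node common to the three tree paths between them. Then $|S|\le3K+\tau+a$, and $S$ meets every path between two different sets $Q_i$. In particular, $S$ contains $D_{12}\cup D_{13}\cup D_{23}$ and a vertex cover of $F$.

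Set a variable to true if all its positive copies lie in $S$. Otherwise set it to false; then all its negative copies lie in $S$. We have now accounted for $3K+\tau$ members of $S$: the three added sets, the copies of true literals, and all but one vertex of each clause. Call the other members *surplus*. There are at most $a$ of them.

For a violated clause, either its whole clique lies in $S$, or one of its private copies of a false literal does. Each violated clause thus has its own surplus member, and at most $a$ clauses are violated.

Call $x$ *regular* if $S$ contains neither $R_{e_x}$ nor the false end of $e_x$. At most $a$ variables are irregular. If $x$ is regular, then $R_{e_x}$ has a neighbour in $Q_2\setminus S$ when $x$ is true, and in $Q_1\setminus S$ when $x$ is false. So if two consecutive regular variables have different values, the part of the walk between them meets $S$.

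The tree $T$ has at most $a$ nodes in $S$. Each has degree at most three, and the walk uses each edge twice. Hence at most $6a$ parts of the walk meet $S$. Irregular variables account for at most $2a$ further changes. □

An order with few changes might carry no information, for example if many variables are known to be equal. We prevent this by encoding a choice among many formulas with the code of Alon et al. [1]. Codes have been used before to make partial solutions informative [8]. The pruning of a list of formulas below comes from the theory of membership comparable sets [2, 18].

*Proof of Theorem 3.3.* Assume a wiring algorithm with ratio $1+\gamma$, where $\gamma$ is fixed below. Let $n$ be sufficiently large, let $s=\lceil\log_2n\rceil$, and let $r=4^s$. We give a polynomial-time procedure that takes $r$ 3-CNF formulas of size at most $n$ and discards one of them, but never the only satisfiable one.

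Such a procedure decides 3SAT. Start with a list containing the input formula. For each variable in turn, replace every listed formula by its two restrictions. Then apply the procedure to groups of $r$ formulas until fewer than $r$ remain. The list contains a satisfiable formula exactly when the input is satisfiable, and at the end no variables are left.

To construct the procedure, let $\mathbb F$ be the field with $2^s$ elements and $\mathrm{Tr}:\mathbb F\to\{0,1\}$ its trace. Index the formulas $\varphi_i$ by pairs $i=(\alpha,\beta)\in\mathbb F^2$. For a constant $q\ge2$, let $\mathrm{Enc}(i)$ be the word of length $\ell=q2^s$ with entries
$$y_{j,u}=\mathrm{Tr}(\beta u\alpha^j)\qquad(0\le j<q,\ u\in\mathbb F).$$
There are $N=2^{sq}$ polynomials $p(z)=\sum_{j<q}p_jz^j$ over $\mathbb F$. For each of them put
$$\chi_i(p)=\mathrm{Tr}(\beta\,p(\alpha))=\bigoplus_{j<q}\mathrm{Enc}(i)_{j,p_j}.$$

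Distinct polynomials $p,p'$ differ at half or more of the points $\alpha$, since $2^s\ge2q$ for large $n$. At each such point, exactly half of the values $\beta$ give different traces. Thus $\chi_i(p)\ne\chi_i(p')$ for at least a quarter of the indices $i$. By averaging,

$(*)$ along any order of the polynomials, some $\chi_i$ has at least $(N-1)/4>N/8$ changes.

Build a circuit with inputs $y\in\{0,1\}^\ell$ and $w\in\{0,1\}^n$ that accepts when, for some $i$, we have $y=\mathrm{Enc}(i)$ and $w$ satisfies $\varphi_i$. Its size is $O(qn^3)$. Theorem 2.4 turns it into a formula $\Psi$ with at most $(qn)^{c_0}$ clauses, where the positive integer $c_0$ does not depend on $q$. Fix $q=c_0+1$. For large $n$, the formula $\Psi$ then has at most $N$ clauses.

The formula $\Phi$ has two parts:

- the clauses of $\Psi$, each repeated equally often, so that there are between $N$ and $2N$ of them;
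- for each polynomial $p$, a variable $x_p$ and $4(q-1)$ clauses, with private auxiliary variables, expressing $x_p=\bigoplus_j y_{j,p_j}$.

So $\Phi$ has at most $4qN$ clauses. The procedure wires $G_\Phi$ and restricts the order of Lemma 4.3 to the variables $x_p$. It discards a formula $\varphi_i$ for which $\chi_i$ has the most changes.

Suppose that one of the $r$ formulas is satisfiable. Then so is $\Phi$. Put $\theta=288q\gamma$. Lemma 4.3 gives an assignment with at most $\theta N$ violated clauses and at most $8\theta N$ changes. It violates at most a fraction $\theta$ of $\Psi$. Since $\ell+n\le2\ell$, its part $y$ differs in at most $2\ell\theta/\eta$ entries from $\mathrm{Enc}(i^*)$, for some satisfiable $\varphi_{i^*}$.

Each entry of $y$ is used by $qN/\ell$ polynomials, and at most $\theta N$ of the parity equations fail. Hence $x_p\ne\chi_{i^*}(p)$ for at most $(1+2q/\eta)\theta N$ polynomials. Correcting one value adds at most two changes, so $\chi_{i^*}$ has at most
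$$(10+4q/\eta)\,\theta N$$
changes. Choose the constant $\gamma>0$ so that this is at most $N/8$. By $(*)$, the formula $\varphi_{i^*}$ is not discarded. □

### 4.3 Extracting a tree decomposition

We start with the usual recursion of Robertson and Seymour [20].

**Lemma 4.4.** *Suppose that for every set $W$ of $\ell\ge1$ vertices of $G$ a procedure finds a separation $(A,S,B)$ with $|S|+|A\cap W|<\ell$ and $|S|+|B\cap W|<\ell$. Then a decomposition of width less than $2\ell$ can be built in polynomial time with at most $|V|$ calls to the procedure.*

*Proof.* Let $C$ be a connected set whose set $N(C)$ of outside neighbours has size less than $\ell$. We decompose $G[C\cup N(C)]$ with $N(C)$ in the root bag, starting from the components of $G$. If $|C\cup N(C)|\le\ell$, one bag suffices.

Otherwise, extend $N(C)$ by vertices of $C$ to a set $W$ of size $\ell$ and call the procedure. Take $W\cup(S\cap C)$ as the root bag. Each component of the rest of $C$ lies within $A$ or within $B$. Its neighbours then lie in $S\cup(A\cap W)$ or in $S\cup(B\cap W)$, so we can recurse on it. Every call removes at least one vertex from $C$. □

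For positive integers $\sigma$ and $t$, a *$(\sigma,t)$-guide* for $G$ is a list of linear orders of $V$ such that every $W\subseteq V$ admits

- a separation $(A,Y,B)$ with $|Y|\le\sigma$ and $|A\cap W|,|B\cap W|\le\frac23|W|$, and
- a function $\chi:V\to\{0,1\}$, equal to 0 on $A$ and to 1 on $B$, with at most $t$ changes along one of the orders.

The separations and functions only have to exist. They are not part of the guide.

**Lemma 4.5.** *From a $(\sigma,t)$-guide, a decomposition of $G$ of width less than $26\sigma$ can be computed in time $2^{13t}$ times a polynomial.*

*Proof.* We supply the procedure of Lemma 4.4 with $\ell=13\sigma$. For each order in the guide, divide $W$ into consecutive blocks of size $\lceil\sigma/t\rceil$, the last possibly shorter. There are at most $13t$ blocks. Try all partitions $W=W_0\cup W_1$ into unions of blocks.

For each partition, use maximum flow to find a smallest vertex set $S$ that meets all paths from $W_0$ to $W_1$; it may contain vertices of $W$. Let $A'$ be the union of the components of $G-S$ that meet $W_0$, and let $B'$ be the union of the others. Return $(A',S,B')$ if it satisfies the conditions of Lemma 4.4.

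To see that some trial succeeds, take the order, separation and function $\chi$ promised for $W$. Put each block in $W_0$ or $W_1$ according to the value of $\chi$ on its first vertex. At most $t(\lceil\sigma/t\rceil-1)\le\sigma$ vertices are misplaced. Together with $Y$ they meet every path from $W_0$ to $W_1$, so $|S|\le2\sigma$. Also $|W_0|,|W_1|\le\frac23\ell+2\sigma$. Since $A'\cap W\subseteq W_0$, $B'\cap W\subseteq W_1$ and $\frac23\ell+4\sigma<\ell$, the trial succeeds. □

The orders will come from a packing of trees, as in Karger's work on near-minimum cuts [12]. For a node set $Z$, let $\delta(Z)$ be the set of edges or arcs with exactly one end in $Z$.

**Lemma 4.6.** *Let $H$ be a graph with disjoint nonempty node sets $T_v$, for $v\in V$, where $|V|\ge2$. Let $\lambda$ be a positive integer such that $|\delta(Z)|\ge\lambda$ whenever $Z$ contains one of these sets and avoids another. Then one can compute in polynomial time a list of orders of $V$ with the following property. If $Z$ contains or avoids each $T_v$, then the indicator of $T_v\subseteq Z$ has at most $4|\delta(Z)|/\lambda$ changes along one of the orders.*

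*Proof.* Identify each $T_v$ to one node $v$, and double all edges. Remove the other nodes one at a time by Theorem 2.3(i). The result is a $2\lambda$-edge-connected multigraph on $V$. Take $\lambda$ edge-disjoint spanning trees in it, and output a depth-first order of each.

Splitting off never enlarges a cut. Hence at most $2|\delta(Z)|$ edges of the final multigraph cross the partition of $V$ defined by $Z$. Some tree has at most $2|\delta(Z)|/\lambda$ of them, and a depth-first walk uses each of them twice. □

We now show that a local reduction must carry information across every cut. The proof is a fooling set argument [13]. Apply a polynomial-time local reduction to a graph $G'$ without isolated vertices, with $d=|V(G')|$. Every variable of the network then has at most $d^c$ values, for a positive integer $c$ that depends only on the reduction.

For a node set $Z$, let $\partial Z$ be the set of tails of the arcs in $\delta(Z)$. Call an edge of $G'$ *inside* if its gadget lies in $Z$, and *outside* if its gadget avoids $Z$.

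**Lemma 4.7.** *(i) At most $c|\partial Z|$ vertices of $G'$ are incident with both an inside and an outside edge.*

*(ii) Let $(P,S,Q)$ be a separation of the moralised graph. Let $A$ consist of the vertices of $G'$ all of whose edges have their gadgets in $P$. Define $B$ likewise from $Q$, and let $Y$ be the rest. Then $(A,Y,B)$ is a separation of $G'$ with $|Y|\le(c+2)|S|$. Moreover, some set $Z$ with $P\subseteq Z\subseteq P\cup S$ has $\partial Z\subseteq S$.*

*Proof.* (i) Let $J$ be the set of these vertices. Extend each assignment $J\to[d]$ by the value 1 on all other vertices. For two such assignments $\alpha,\beta$, define an instance $I_{\alpha,\beta}$ as follows. An inside edge permits only the pair given by $\alpha$. An outside edge permits only the pair given by $\beta$. Every other edge permits all pairs. This instance has a solution exactly when $\alpha=\beta$.

For each $\alpha$, choose a joint value assignment $\xi_\alpha$ that has $X=x$ and positive probability in the network for $I_{\alpha,\alpha}$. Suppose that $\xi_\alpha$ and $\xi_\beta$ agree on $\partial Z$. Let $\xi$ equal $\xi_\alpha$ on $Z$ and $\xi_\beta$ elsewhere, and consider the network for $I_{\alpha,\beta}$.

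A node in $Z$ has the same CPT as for $I_{\alpha,\alpha}$. Its parents outside $Z$ lie in $\partial Z$, so $\xi$ agrees with $\xi_\alpha$ on its family. Its CPT entry is therefore positive. The symmetric argument applies outside $Z$. Thus $\xi$ has positive probability and has $X=x$, which forces $\alpha=\beta$. It follows that $d^{|J|}\le d^{c|\partial Z|}$.

(ii) Let $Z$ be the set of nodes whose family meets $P$. Families are cliques, so $P\subseteq Z\subseteq P\cup S$. A node of $\partial Z$ lies in one family that meets $P$ and in another that does not. It is therefore in neither $Q$ nor $P$.

No edge joins $A$ to $B$, because gadgets are nonempty. At most $|S|$ gadgets meet $S$, and their edges have at most $2|S|$ ends. Every other gadget is connected and so lies within $P$ or within $Q$. Each remaining vertex of $Y$ is thus incident with both an inside and an outside edge, and (i) applies. □

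To obtain a guide, we run the given algorithm on a larger graph. Added vertices of high degree force many edge-disjoint connections in the output, and a small separator can cut a typical connection only a few times.

*Proof of Theorem 3.6.* Let $G=(V,E)$ have $n$ vertices and treewidth $k$. We may assume that it has no isolated vertices, so $k\ge1$. Put $w=h(2k)+1$.

*Case (b).* Apply the reduction to $G$ with $d=n$. The moralised graph is planar, so a decomposition of it of width $O(w)$ can be computed in polynomial time [22]. Given $W\subseteq V$, place one unit of weight for each $v\in W$ on a node in the gadget of an edge at $v$. Compute a balanced separation and apply Lemma 4.7(ii).

This gives a separation $(A,Y,B)$ of $G$ with $|A\cap W|,|B\cap W|\le\frac23|W|$ and $|Y|\le\sigma$. Here $\sigma=O(w)$ is $c+2$ times the largest bag size. Apply Lemma 4.4 with $\ell=4\sigma$.

*The larger graph for (a) and (c).* Let $b$ be the degree bound, and suppose for now that $k$ is known. For each $v\in V$, add vertices $(v,1),\dots,(v,n+1)$ adjacent to $v$. Then add vertices $z_1,\dots,z_k$ adjacent to all the vertices $(v,i)$. The resulting graph $G'$ has treewidth at most $2k$. We run the given algorithm on $G'$, with $d=|V(G')|$ in case (a). In case (c), put $c=1$.

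For each $i\le n+1$ we shall read off a graph $H_i$, with disjoint nonempty node sets $T_{v,i}$ for $v\in V$, such that the following hold.

1. If $Z$ contains $T_{u,i}$ and avoids $T_{v,i}$, then $|\delta(Z)|\ge k/c$ in $H_i$.
2. For every $W\subseteq V$, there is a separation $(A,Y,B)$ of $G'$ with $|Y|\le(c+2)w$ and $|A\cap W|,|B\cap W|\le\frac23|W|$. For every $i$ such that $Y$ avoids $V\times\{i\}$, some node set $Z$ of $H_i$ with $|\delta(Z)|\le bw$ contains $T_{v,i}$ when $(v,i)\in A$ and avoids it when $(v,i)\in B$.

*Case (a).* Let each $H_i$ be the network with its arc directions ignored. Let $T_{v,i}$ be the union of the gadgets of the $k$ edges from $(v,i)$ to $z_1,\dots,z_k$. In the situation of property 1, every $z_j$ has an inside and an outside edge. Lemma 4.7(i) gives $k\le c|\partial Z|\le c|\delta(Z)|$.

For property 2, place weights as in case (b). Take a balanced separation $(P,S,Q)$ of the moralised graph with $|S|\le w$, and apply Lemma 4.7(ii). Every arc of $\delta(Z)$ has its tail in $S$, so there are at most $bw$ such arcs.

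*Case (c).* Put $T_{v,i}=U_{(v,i)}$. Let $H_i$ be the subgraph of the expansion induced by these sets, for $v\in V$, and by $U_{z_1},\dots,U_{z_k}$. Each $U_{z_j}$ provides a path from $T_{u,i}$ to $T_{v,i}$, and these $k$ paths are edge-disjoint. This proves property 1.

For property 2, place a unit weight on one node of $U_v$ for each $v\in W$. Take a balanced separation $(P,S,Q)$ of the expansion with $|S|\le w$. Put a vertex $y$ of $G'$ in $A$ if $U_y\subseteq P$, in $B$ if $U_y\subseteq Q$, and in $Y$ if $U_y$ meets $S$. Then $|Y|\le w$. Take $Z=P\cap V(H_i)$. Every edge of $\delta(Z)$ has an end in $S$, so there are at most $bw$ such edges.

*Extraction.* Apply Lemma 4.6 to each $H_i$, with $\lambda=\lceil k/c\rceil$, and collect all the orders. Put
$$\sigma=(c+2)w,\qquad t=\lceil\log_2n\rceil .$$
We claim that the orders form a $(\sigma,t)$-guide for $G$, provided that $\sigma\le n$ and $4bcw/k\le t$.

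Given $W$, take the separation from property 2. As $|Y|\le n$, there is an index $i$ for which $Y$ avoids $V\times\{i\}$. Set $\chi(v)=0$ if $(v,i)\in A$, and $\chi(v)=1$ if $(v,i)\in B$. Since $v$ is adjacent to $(v,i)$, the function $\chi$ is 0 on $A\cap V$ and 1 on $B\cap V$. By Lemma 4.6, it has at most $4bw/\lambda\le t$ changes along one of the orders. Restricting the separation to $V$ proves the claim. Lemma 4.5 now gives a decomposition of width less than $26\sigma=O(h(2k))$ in polynomial time.

The algorithm knows neither $k$ nor $\sigma$. It tries all values up to $n$ for both, and abandons a trial when no suitable separation is found. It also runs the algorithm of Theorem 2.2, and returns the best decomposition obtained.

This covers the two remaining cases. If $\sigma>n$, every decomposition has width $O(w)$. If $4bcw/k>t$, then $k\log n=O(w)$, so the decomposition from Theorem 2.2 has width $O(w)$. □

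## 5 Conclusion

For $k\ge2$, the and-nodes of Kwisthout and Bodlaender can always be wired at a cost of two in treewidth, and two is optimal. In polynomial time the cost must sometimes be a constant fraction of the treewidth, unless P = NP. For local reductions to networks of bounded out-degree over arbitrary domains, and for the splitting of vertices, preserving treewidth is equivalent up to constants to computing a good tree decomposition. An algorithm of the kind Markov and Shi asked for would therefore construct decompositions, as they suggested it might.

Our results do not exclude every polynomial-time treewidth-preserving reduction from CONSTRAINT SATISFACTION to INFERENCE. One exists for small domains, by Proposition 4.2, and we prove nothing about reductions that are not local. The constant $\gamma$ is also small. The main remaining question is whether wirings, whose out-degree is unbounded, are hard to find within every constant factor.
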